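# An exact analysis of hub removal by centering in nearest-neighbor retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor methods often produce hubs, that is, items returned for a disproportionate fraction of the queries. A standard remedy is to center the similarities, by subtracting from each item an offset estimated on a bank of sample queries. Mean centering, localized centering, the inverted softmax and Sinkhorn normalization all have this form. We ask whether some form of centering provably removes hubs on unseen queries, and how large the bank must be.

We answer both questions for arbitrary similarities and query distributions without ties. Consider the double centering that balances the retrieval of $n$ items on a bank of $m$ queries. For one neighbor and $m=nK-1$, we prove that the probabilities of retrieving the items on a new query follow exactly the Dirichlet law with parameters $(K,\ldots,K)$. This rule is exactly minimax for every continuous, convex and symmetric measure of hubness. For any number of neighbors, and for Sinkhorn retrieval at any temperature, we bound all moments of these probabilities by a function of $m/n$ alone. It follows that, for a fixed number of neighbors, hubs can be removed for all distributions if and only if $m/(n\log n)\to\infty$. Uniform convergence arguments require a bank of order $n^2$.

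## 1 Introduction

Nearest-neighbor search underlies many methods for classification, recommendation, word translation and cross-modal retrieval. In high dimension, a few items tend to be neighbors of many queries, while others are almost never returned. This phenomenon was analyzed for random point sets in [1], and was identified as a general obstacle in machine learning in [2].

Many remedies are variations on centering. Suzuki *et al.* [3] move the origin to the centroid of the data, or to a weighted centroid, and support the former by computing expected similarities. Hara *et al.* [4] observe that hubs survive this operation in large samples, and propose local centroids instead. The inverted softmax [5], cross-domain similarity local scaling (CSLS) [6] and querybank normalization [7] correct each item by a statistic of its similarities to a bank of queries. Sinkhorn normalization [8], [9] fits all the corrections jointly, so that the items are used equally on the bank.

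The evidence for these methods is mostly empirical, and the difficulty is one of generalization. There are $n$ offsets to fit, and each is supported by only about $m/n$ queries. The set of queries attracted by one item depends on all $n$ offsets. Small errors on many items might therefore add up to a hub that is invisible on the bank.

In this paper, we show that this does not happen for balanced offsets. For one neighbor, we obtain the exact joint law of the retrieval probabilities (Theorem 4). For several neighbors and any temperature, we obtain an exponential bound on the largest one (Theorem 7). We then prove matching lower bounds against all offset rules (Theorems 10 and 11). None of these results involves the dimension, the range of the similarity or a margin condition.

### Related (and unrelated) work

Balanced offsets are dual variables of a transportation problem [10]. Their asymptotic normality, for fixed $n$ and under regularity conditions, is established in [11]. They are also market-clearing prices, and the learning of such prices from a sample is studied in [12], [13], [14]. These finite-sample analyses are the closest to ours, and Section 3.4 gives a comparison. Better guarantees are known when the allocation is recomputed for every arriving query [15], but that approach does not yield a fixed similarity.

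Several of our tools have precedents. Dirichlet laws for cells cut sequentially by order statistics go back to Tukey [16]. Campi and Garatti [17] identify an exact Beta law in scenario optimization through its moments. Exchangeability makes transport-based ranks distribution-free [18]. The uniqueness in Lemma 3 has a counterpart for tropical medians [19], and Lemma 6 is a version of the lattice property of prices for substitutes [20]. Ramsey's theorem is used in [21] to reduce algorithms to order-invariant ones. To our knowledge, the Dirichlet law for jointly fitted transport cells, the moment bound and the resulting minimax statements are new.

Multiplicative rescalings of distances, as in [22], form a different family of corrections, which we do not study.

### Notation

We write $[n]=\{1,\ldots,n\}$. The vector $\mathbf 1$ has all entries equal to one, and $\mathbf 1_T$ is the indicator of $T\subset[n]$. For a vector $a$, let $a(J)=\sum_{j\in J}a_j$. The entrywise maximum of $b$ and $b'$ is $b\vee b'$. The rising factorial is $x^{(p)}=x(x+1)\cdots(x+p-1)$.

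For nonnegative integers $a_j$, not all zero, $\mathrm{Dir}(a)$ is the law of $(G_j/\sum_iG_i)_j$. Here the $G_j$ are independent, and $G_j$ is a sum of $a_j$ independent standard exponential variables. If $D\sim\mathrm{Dir}(a)$ and $p=\sum_jp_j$, then
$$
\mathbb E\prod_jD_j^{p_j}=\frac{\prod_ja_j^{(p_j)}}{(\sum_ja_j)^{(p)}}. \tag{1}
$$

## 2 Hubs and centering

This section defines retrieval with offsets, examines the conventional choices, and introduces the balanced one.

### 2.1 Retrieval with offsets

Fix $n\ge2$ items and a number of neighbors $1\le k<n$. A query $q$ is drawn from a law $P$, and its similarity to item $j$ is a measurable real function $s_j(q)$. Given offsets $b\in\mathbb R^n$, the items are ranked by $s_j(q)-b_j$. Adding a constant to all offsets has no effect.

We treat hard and soft retrieval together through a temperature $\tau\ge0$. Define the set-valued maps
$$
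g_0(r)=\begin{cases}\{0\},&r<0,\\ [0,1],&r=0,\\ \{1\},&r>0,\end{cases}
\qquad g_\tau(r)=\{\min(1,e^{r/\tau})\}\quad(\tau>0).
$$
They satisfy $\max g_\tau(r)\le\min g_\tau(r')$ whenever $r<r'$. A *response* of $q$ to $b$ is a vector $y$ such that, for some threshold $u\in\mathbb R$,
$$
y_j\in g_\tau\big(s_j(q)-u-b_j\big)\ \text{ for all } j,\qquad \sum_jy_j=k. \tag{2}
$$

For $\tau>0$, the response is unique and we denote it by $\varphi(q,b)$. Its entries are the probabilities with which the items are returned. For $k=1$ it is the softmax.

For $\tau=0$, a response selects the $k$ best items and may split ties. We set $\varphi_j(q,b)=1$ if at most $k-1$ other items score at least as high as $j$, and $\varphi_j(q,b)=0$ otherwise. In this case only, we assume that ties have probability zero:

**(A)** For all $i\ne j$, the variable $s_i(q)-s_j(q)$ has no atom.

In both cases, $\varphi_j(q,b)\le y_j$ for every response $y$. The *share* of item $j$ and the *hub factor* are
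$$
\mu_j(b)=\mathbb E_q\,\varphi_j(q,b),\qquad H(b)=\frac nk\max_j\mu_j(b).
$$
The shares sum to $k$, so $1\le H\le n/k$, and $H=1$ means that all items are equally popular. The share is the population version of the $k$-occurrence count of [2].

An *offset rule* is a measurable map $\hat b$ from a bank $q_1,\ldots,q_m$, drawn independently from $P$, to $\mathbb R^n$. If the items are random and independent of the queries, all statements hold conditionally on them.

Offsets lose no more similarity than their shares make necessary. Indeed, let $\tau=0$, and let $y(q)$ be any way of returning $k$ items that has shares $\mu(b)$. Then $\mathbb E\langle s,y\rangle=\mathbb E\langle s-b,y\rangle+\langle b,\mu(b)\rangle$, which is largest for $y=\varphi(\cdot,b)$.

### 2.2 Conventional centering

**Case study 1: shifting the origin.** Let $s_j(q)=\langle q,x_j\rangle$. Moving the origin to $o$ amounts to the offsets $b_j=\langle o,x_j\rangle$. For the mean of the bank, $b_j$ is the mean of column $j$ of the matrix $(s_j(q_i))$.

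**Case study 2: local corrections.** Localized centering takes for $b_j$ the average of the largest entries of column $j$, and CSLS takes half of this average. The inverted softmax takes a log-mean-exp of the column.

With an unlimited bank, mean centering and each of these corrections apply one fixed functional to the law of $s_j(q)$. Such rules admit no general guarantee.

**Proposition 1.** *Let $k=1$, $\tau=0$ and $0<\varepsilon<1/2$. There are $n$ unit vectors in the plane and a query law satisfying (A) such that $H(b)\ge(\frac12-\varepsilon)n$ whenever each $b_j$ is the same functional of the law of $\langle q,x_j\rangle$.*

*Proof.* Let $q$ be uniform on the unit circle. Take $x_1=(-1,0)$, and distinct $x_2,\ldots,x_n$ within angle $\varepsilon$ of $(1,0)$. All similarities have the same law, so $b$ is constant. Item 1 is then returned on an arc of length at least $\pi-\varepsilon$. ∎

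### 2.3 Balanced centering

Let $c\in(0,m)^n$ satisfy $\sum_jc_j=km$. We call $b$ *balanced for the loads $c$* if the bank queries have responses $y^1,\ldots,y^m$ to $b$ with
$$
\sum_{i=1}^my^i=c. \tag{3}
$$
Unless stated otherwise, the loads are uniform, $c_j=km/n$.

Conditions (2) and (3) describe a double centering. One subtracts a row term $u_i$ and a column term $b_j$ from $s_j(q_i)$, so that row and column sums are constant after applying $g_\tau$. With the identity in place of $g_\tau$, this is the usual subtraction of row and column means. With $k=1$ and $\tau>0$, it is Sinkhorn normalization.

Balanced offsets always exist. Maximize the concave function
$$
\sum_{i,j}\Big(s_j(q_i)\,y^i_j-\tau\,(y^i_j\log y^i_j-y^i_j)\Big)
$$
over matrices with entries in $[0,1]$, row sums $k$ and column sums $c_j$. The matrix with entries $c_j/m\in(0,1)$ is feasible, so the equality constraints have Lagrange multipliers $u_i$ and $b_j$. Maximizing the Lagrangian entry by entry gives (2). For $\tau=0$, this is a minimum-cost flow problem. When the offsets are not unique, our results hold for every measurable choice.

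## 3 Main results

We first derive the exact law for one neighbor, then a bound for the general case, and finally the lower bounds. The first two results rest on the same identity.

### Background on exchangeability

Draw $N=m+p$ independent queries. For a permutation $\sigma$ of $[N]$, let $b^\sigma=\hat b(q_{\sigma(1)},\ldots,q_{\sigma(m)})$.

**Lemma 2.** *For any offset rule and any $j_1,\ldots,j_p\in[n]$,*
$$
\mathbb E\prod_{t=1}^p\mu_{j_t}(\hat b)=\mathbb E\,\frac1{N!}\sum_\sigma\prod_{t=1}^p\varphi_{j_t}\big(q_{\sigma(m+t)},b^\sigma\big).
$$

*Proof.* For each $\sigma$, condition on the $m$ queries that determine $b^\sigma$. The other $p$ queries are independent with law $P$, so the product has conditional expectation $\prod_t\mu_{j_t}(b^\sigma)$. Finally, $b^\sigma$ has the law of $\hat b$. ∎

In what follows, we bound the average over $\sigma$ deterministically, for every list of $N$ queries.

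### 3.1 One neighbor: the exact law of the shares

Let $k=1$ and $\tau=0$. The *winners* of $q$ under $b$ are the maximizers of $s_j(q)-b_j$. For a list $Q$ of queries, let $C_J(b)$ count those whose winners all belong to $J$.

Let $a$ be a vector of positive integers with $a([n])=|Q|+1$. We call $b$ *$a$-admissible for $Q$* if
$$
C_J(b)\le a(J)-1\qquad\text{for all nonempty proper subsets } J\subset[n]. \tag{4}
$$

**Lemma 3.** *Any two $a$-admissible vectors for $Q$ differ by a constant.*

*Proof.* Suppose that $b$ and $b'$ are admissible and that $b-b'$ is not constant. The set $J$ on which $b-b'$ is maximal is then nonempty and proper. If a query has a winner $i\in J$ under $b$, then for every $l\notin J$,
$$
s_l-b'_l=(s_l-b_l)+(b_l-b'_l)<(s_i-b_i)+(b_i-b'_i)=s_i-b'_i .
$$
All its winners under $b'$ therefore belong to $J$. Hence
$$
C_J(b')\ge|Q|-C_{J^c}(b)\ge|Q|-a(J^c)+1=a(J),
$$
which contradicts (4). ∎

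**Theorem 4.** *Let $k=1$ and $\tau=0$, and assume (A). Let $a_1,\ldots,a_n$ be positive integers with sum $m+1$, and let $\hat b$ be balanced for the loads $c_j=a_j-1/n$. Then*
$$
\mu(\hat b)\sim\mathrm{Dir}(a_1,\ldots,a_n).
$$
*In particular, for uniform loads and $m=nK-1$ with $K$ a positive integer, the shares follow $\mathrm{Dir}(K,\ldots,K)$.*

*Proof.* A query whose winners all lie in $J$ puts its whole response on $J$. By (3), $C_J(\hat b)\le a(J)-|J|/n$. Since $C_J(\hat b)$ is an integer, $\hat b$ is $a$-admissible for the bank.

Fix $j_1,\ldots,j_p$. Let $p_j$ be the number of indices $t$ with $j_t=j$, and put $a'_j=a_j+p_j$. Fix a list of $N=m+p$ queries. Call $\sigma$ *successful* if, for every $t$, item $j_t$ is the only winner of $q_{\sigma(m+t)}$ under $b^\sigma$. The product in Lemma 2 is the indicator of this property.

Adding a query whose only winner is $j$ increases $C_J$ by one when $j\in J$, and leaves it unchanged otherwise. So, for a successful $\sigma$, the vector $b^\sigma$ is $a'$-admissible for the whole list. By Lemma 3, all successful permutations give the same offsets $b^*$, up to a constant.

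By (4) with $J=\{j\}$, at most $a_j+p_j-1$ queries of the list have $j$ as their only winner under $b^*$. A successful permutation fills the $p_j$ positions associated with $j$ with distinct queries of this kind. There are at most $a_j^{(p_j)}$ ways to do so, and $m!$ ways to order the remaining queries. Lemma 2 therefore gives
$$
\mathbb E\prod_j\mu_j(\hat b)^{p_j}\le\frac{m!}{(m+p)!}\prod_ja_j^{(p_j)}=\frac{\prod_ja_j^{(p_j)}}{(m+1)^{(p)}}. \tag{5}
$$

Now sum (5) over all $(j_1,\ldots,j_p)\in[n]^p$. The left-hand sides sum to $\mathbb E(\sum_j\mu_j)^p=1$, by (A). The right-hand sides are the moments (1), so they also sum to one. Every inequality (5) is thus an equality. A law on the simplex is determined by its moments, and the result follows. ∎

For $n=2$, the difference of the two offsets is an order statistic of $s_1-s_2$, and we recover its classical Beta law. For larger $n$, the cells may have any shape and any adjacency pattern, and neither affects the law. The retrieval counts on any number of new queries are therefore Dirichlet-multinomial.

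The theorem also describes the most and the least popular items. Let $I(x)=x-1-\log x$.

**Corollary 5.** *In the setting of Theorem 4, with uniform loads and $m=nK-1$,*
$$
\mathbb E\,\frac1n\sum_j(n\mu_j-1)^2=\frac{n-1}{m+2}.
$$
*Let $n\to\infty$ with $K/\log n\to\gamma$. The following limits hold in probability.*

1. *If $0<\gamma<\infty$, then $H\to x_+$ and $n\min_j\mu_j\to x_-$, where $x_-<1<x_+$ are the solutions of $I(x)=1/\gamma$.*
2. *If $\gamma=\infty$, both quantities tend to one.*
3. *If $\gamma=0$, then $H\to\infty$.*

*Proof.* The identity follows from (1). For the limits, write $\mu_j=G_j/\sum_iG_i$, and note that $\sum_iG_i/(nK)\to1$ in probability.

When $K\to\infty$, Cramér's theorem gives $\mathbb P(G_j\ge xK)=e^{-K(I(x)+o(1))}$ for $x>1$. The same estimate holds for $\mathbb P(G_j\le xK)$ when $0<x<1$. By independence, the probability that some $j$ has such a deviation tends to one if $I(x)<1/\gamma$, and to zero if $I(x)>1/\gamma$. This proves the first two limits.

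If $\gamma=0$, then $\mathbb P(G_j\ge xK)\ge e^{-xK}=n^{-o(1)}$ for every fixed $x$, which proves the third. ∎

### 3.2 Several neighbors and any temperature

In the general case, different permutations give different offsets. We show that, for a given item, a single vector dominates them all.

**Lemma 6.** *Let $y$ and $y'$ be responses of one query to $b$ and $b'$. There is a response $y''$ to $b\vee b'$ such that $y''_i\ge y_i$ when $b_i\ge b'_i$, and $y''_i\ge y'_i$ when $b_i<b'_i$.*

*Proof.* Let $u$ and $u'$ be thresholds of $y$ and $y'$, and let $J=\{i:b_i\ge b'_i\}$. We first build a vector $w$ with the required lower bounds and with sum at most $k$.

Suppose that $u\le u'$. Put $w_i=y_i$ on $J$, and $w_i=\max g_\tau(s_i-u-b'_i)$ outside $J$. For $i\notin J$,
$$
s_i-u'-b'_i\le s_i-u-b'_i<s_i-u-b_i,
$$
so that $y'_i\le w_i\le y_i$. In particular, $\sum_iw_i\le\sum_iy_i=k$.

Suppose that $u>u'$. Put $w_i=y'_i$ outside $J$, and $w_i=\min g_\tau(s_i-u'-b_i)$ on $J$. For $i\in J$,
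$$
s_i-u-b_i<s_i-u'-b_i\le s_i-u'-b'_i,
$$
so that $y_i\le w_i\le y'_i$. In particular, $\sum_iw_i\le\sum_iy'_i=k$.

In both cases, $w_i\in g_\tau(s_i-\min(u,u')-(b\vee b')_i)$ for all $i$. It remains to raise the sum to $k$. For $\tau>0$, lower the threshold continuously. For $\tau=0$, raise the entries toward one, one at a time, in decreasing order of $s_i-(b\vee b')_i$. Stopping when the sum equals $k$ yields a response $y''\ge w$. ∎

We also need the following monotonicity:
$$
b\le b'\ \text{ and }\ b_j=b'_j\quad\Longrightarrow\quad\varphi_j(q,b)\le\varphi_j(q,b'). \tag{6}
$$
For $\tau=0$, this is immediate from the definition of $\varphi$. For $\tau>0$, it follows from Lemma 6 and the uniqueness of responses.

**Theorem 7.** *Let $1\le k<n$ and $\tau\ge0$, and let $\hat b$ be balanced for the loads $c$. For every item $j$ and every integer $p\ge1$,*
$$
\mathbb E\,\mu_j(\hat b)^p\le\Big(\frac{c_j+kp}{m+p}\Big)^p. \tag{7}
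$$
*Consequently, for every $\varepsilon>0$,*
$$
\mathbb P\Big(\mu_j(\hat b)\ge(1+\varepsilon)\frac{c_j}m\Big)\le2\exp\Big(-\frac{c_j\,\varepsilon^2}{4k(1+\varepsilon)}\Big). \tag{8}
$$

*Proof.* Fix a list of $N=m+p$ queries. Call a vector $b$ *covering* if $b_j=0$ and the $N$ queries have responses to $b$ whose total on each item $i\ne j$ is at least $c_i$.

Shift every $b^\sigma$ so that $b^\sigma_j=0$. Each $b^\sigma$ is then covering, because its own bank already supplies the loads $c$ and the other responses are nonnegative.

If $b$ and $b'$ are covering, then so is $b\vee b'$. To see this, apply Lemma 6 to each query. An item with $b_i\ge b'_i$ receives at least its total under $b$, and any other item receives at least its total under $b'$. Hence $b^*=\bigvee_\sigma b^\sigma$ is covering.

Put $z_t=\varphi_j(q_t,b^*)$ for $t\in[N]$. The responses to $b^*$ have total mass $kN$. Of this mass, at least $km-c_j$ goes to items other than $j$. Thus
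$$
\sum_{t=1}^Nz_t\le c_j+kp .
$$

By (6), $\varphi_j(q_t,b^\sigma)\le z_t$ for all $t$ and $\sigma$. So the average in Lemma 2, with $j_1=\cdots=j_p=j$, is at most the average of $z_{t_1}\cdots z_{t_p}$ over distinct indices. By Maclaurin's inequality, the latter is at most $(\sum_tz_t/N)^p$. This proves (7).

For (8), let $p=\lfloor\varepsilon c_j/(2k)\rfloor$ and
$$
\theta=\frac{1+\varepsilon/2}{1+\varepsilon}=1-\frac{\varepsilon}{2(1+\varepsilon)}\ge\frac12 .
$$
By Markov's inequality and (7), the probability is at most $\theta^p$, which is also trivially true if $p=0$. Finally, $\theta^p\le2\,\theta^{\varepsilon c_j/(2k)}$, and $1-x\le e^{-x}$ gives (8). ∎

**Corollary 8.** *For uniform loads, let $\rho=m/n$. Then $\mathbb EH\le n^{1/p}(1+p/\rho)$ for every integer $p\ge1$. Moreover, with probability at least $1-\delta$,*
$$
H\le1+2\sqrt{\frac{\log(2n/\delta)}{\rho}}+\frac{4\log(2n/\delta)}{\rho}.
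$$

*Proof.* Here $c_j=k\rho$. By (7),
$$
\mathbb EH^p\le\sum_j\mathbb E(n\mu_j/k)^p\le n(1+p/\rho)^p,
$$
and Jensen's inequality gives the first claim. For the second, put $x=2\sqrt{\log(2n/\delta)/\rho}$ and $\varepsilon=x+x^2$. Then $\varepsilon^2\ge x^2(1+\varepsilon)$, so the right-hand side of (8) is at most $\delta/n$. A union bound over the items concludes the proof. ∎

### 3.3 Optimality among all offset rules

Throughout this section $\tau=0$, and offset rules may be randomized. The lower bounds use one instance, which we call *the line*: queries are real numbers, and $s_j(q)=jq$. Up to known offsets and a positive factor, this is Euclidean search among the points $1,\ldots,n$. Every atomless query law satisfies (A).

We use Ramsey's theorem [23]: if the $r$-element subsets of $\mathbb N$ are colored with finitely many colors, then some infinite set has all its $r$-element subsets of one color.

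**Lemma 9.** *Let $\ell$ be continuous on $[0,1]^n$, and let $(D_0,\ldots,D_m)\sim\mathrm{Dir}(1,\ldots,1)$. On the line, every offset rule satisfies*
$$
\sup_{P\text{ atomless}}\mathbb E\,\ell\big(\mu(\hat b)\big)\ \ge\ \min_{T_0,\ldots,T_m}\mathbb E\,\ell\Big(\sum_{r=0}^mD_r\mathbf 1_{T_r}\Big),
$$
*where the minimum is over $k$-element subsets of $[n]$.*

*Proof.* Let $T_b(q)$ be the retrieved set, with a fixed tie-breaking rule, and let $w_b(q)\in[0,n^2]$ be the sum of its elements. The integer $w_b(q)$ is a subgradient at $q$ of the convex function
$$
q\mapsto\max_{|T|=k}\sum_{j\in T}(jq-b_j).
$$
Hence $w_b$ is nondecreasing. If $w_b(q)=w_b(q')$ with $q<q'$, then $T_b(q)$ is optimal on all of $[q,q']$. It is the only optimal set there, except at the finitely many points where two scores tie.

Fix $\varepsilon>0$. Consider integers $t_0<v_1<t_1<\cdots<v_m<t_m$. Run the rule on the points $v_i+U_i$, presented in uniformly random order, where the $U_i$ are independent and uniform on $(0,1)$. Record the law of the pattern $(T_{\hat b}(t_0),\ldots,T_{\hat b}(t_m))$.

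There are finitely many patterns. We can therefore split their laws into finitely many classes of total variation diameter at most $\varepsilon$. This colors the $(2m+1)$-element subsets of $\mathbb N$. Take an infinite monochromatic set, and fix a law $\nu$ in its class. Let $V$ consist of $M$ elements of this set, and let $P$ be uniform on $\bigcup_{v\in V}(v,v+1)$.

With probability tending to one as $M\to\infty$, the integer parts $v_1<\cdots<v_m$ of the bank are distinct and split the rest of $V$ into $m+1$ nonempty gaps. Condition on such integer parts. Let $t_r^-$ and $t_r^+$ be the first and last elements of gap $r$, and let $d_r$ be its size divided by $M$.

The patterns at $(t_r^-)_r$ and at $(t_r^+)_r$ have laws within $\varepsilon$ of each other. Therefore
$$
\mathbb E\sum_{r=0}^m\big(w_{\hat b}(t_r^+)-w_{\hat b}(t_r^-)\big)\le(m+1)n^2\varepsilon .
$$
The summands are nonnegative integers. So, with probability at least $1-(m+1)n^2\varepsilon$, they all vanish. In that case, the retrieved set equals $T_r=T_{\hat b}(t_r^-)$ almost everywhere on $[t_r^-,t_r^+]$, for every $r$. These intervals carry all of $P$ except a mass $(2m+1)/M$, whence
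$$
\Big\|\mu(\hat b)-\sum_rd_r\mathbf 1_{T_r}\Big\|_\infty\le\frac{2m+1}M .
$$

The conditional law of $(T_r)_r$ is within $\varepsilon$ of $\nu$, whatever the integer parts are. As $M\to\infty$, the vector $(d_r)_r$ converges in law to the spacings of $m$ uniform points, that is, to $(D_r)_r$. Since $\ell$ is bounded and uniformly continuous, the supremum in the statement is at least
$$
\sum_{T_0,\ldots,T_m}\nu(T_0,\ldots,T_m)\,\mathbb E\,\ell\Big(\sum_rD_r\mathbf 1_{T_r}\Big)-2\|\ell\|_\infty\big(1+(m+1)n^2\big)\varepsilon .
$$
The sum is at least the stated minimum. Let $\varepsilon\to0$. ∎

For a loss $\ell$, let $R_{n,m,k}(\ell)$ be the minimax risk. It is the infimum over offset rules of the supremum of $\mathbb E\,\ell(\mu(\hat b))$ over similarities and query laws satisfying (A).

**Theorem 10.** *Let $m=nK-1$. For every continuous, convex and permutation-invariant loss $\ell$,*
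$$
R_{n,m,1}(\ell)=\mathbb E\,\ell(D),\qquad D\sim\mathrm{Dir}(K,\ldots,K).
$$
*Balanced centering has exactly this risk on every instance.*

*Proof.* Theorem 4 gives the last claim, and hence the upper bound.

For $k=1$, the vector $\sum_rD_r\mathbf 1_{T_r}$ in Lemma 9 has law $\mathrm{Dir}(a)$, where $a_j$ counts the indices $r$ with $T_r=\{j\}$. These counts sum to $nK$. Let $f(a)$ be the expected loss under $\mathrm{Dir}(a)$. It suffices to show that moving one unit from $a_1$ to $a_2$ does not increase $f$ when $h=a_1-a_2\ge2$. By symmetry, repeated moves then lead to $(K,\ldots,K)$.

Group the coordinates of a $\mathrm{Dir}(1,\ldots,1)$ vector into disjoint sums. Let $X$ and $Y$ have $a_2$ terms each, and let $Z$ have $h$ terms. Let $W$ be the vector of the remaining sums, with $a_3,\ldots,a_n$ terms. Let $\beta Z$ be the first term of $Z$. The ratio $\beta$ is independent of $(X,Y,Z,W)$. By convexity,
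$$
\ell\big(X+(1-\beta)Z,\,Y+\beta Z,\,W\big)\le(1-\beta)\,\ell(X+Z,Y,W)+\beta\,\ell(X,Y+Z,W).
$$
The left-hand side has expectation $f(a_1-1,a_2+1,a_3,\ldots,a_n)$. By independence and permutation invariance, the right-hand side has expectation $f(a)$. ∎

The theorem covers the hub factor, the variance of the shares and the total share of the $r$ most popular items. It also covers $-\min_j\mu_j$, which measures neglected items.

**Theorem 11.** *Fix $k$, and let $m=m(n)$. As $n\to\infty$,*
$$
R_{n,m,k}(H)\to1\quad\Longleftrightarrow\quad\frac{m}{n\log n}\to\infty .
$$
*When this condition holds, balanced centering achieves the limit.*

*Proof.* For sufficiency, apply Corollary 8 with $p=\lceil\sqrt{\rho\log n}\rceil$.

For necessity, suppose that $m+1\le Cn\log n$ along a subsequence. A rule can ignore extra queries, so we may assume that $m+1=nK$ with $K=\lceil C\log n\rceil$. Choose $\varepsilon\in(0,1/2)$ so small that
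$$
kC\,I\Big(\frac{1+2\varepsilon}{1-\varepsilon}\Big)<\frac12 .
$$
By Lemma 9, it suffices to consider $\mu=\sum_rD_r\mathbf 1_{T_r}$ for an arbitrary pattern. Let $A_j=\{r:j\in T_r\}$. The sizes $|A_j|$ have average $kK$.

If some $|A_j|\ge(1+\varepsilon)kK$, then $\mathbb EH\ge n\,\mathbb E\mu_j/k\ge1+\varepsilon$.

Otherwise, at least $n/2$ of these sets have size at least $(1-\varepsilon)kK$. Every index lies in $k$ sets, so each set meets at most $2k^2K$ sets, itself included. A greedy choice gives at least $n/(4k^2K)$ pairwise disjoint sets of size at least $(1-\varepsilon)kK$.

Write $D_r=E_r/\sum_iE_i$ with independent standard exponentials. By Cramér's theorem and the choice of $\varepsilon$, for large $n$ each chosen set satisfies
$$
\mathbb P\Big(\sum_{r\in A_j}E_r\ge(1+2\varepsilon)kK\Big)\ge n^{-1/2}.
$$
These events are independent, so one of them occurs with probability tending to one. Moreover, $\sum_iE_i/(nK)\to1$ in probability. Hence $\mathbb P(H\ge1+\varepsilon)\to1$, uniformly over the patterns.

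In both cases, the risk is at least $1+\varepsilon-o(1)$ along the subsequence. ∎

### 3.4 Connections to the work of Hsu *et al.*

Hsu *et al.* [14] ask whether prices that clear a sampled market also approximately clear a new one. In their language, items are goods, queries are buyers and offsets are prices. They use uniform convergence over all prices, which covers much more general buyers than ours. It requires the supply of each good to grow at least linearly with the number of goods. The analyses in [12], [13] also pay at least a linear factor in the number of resources.

The reason is that the queries won by one item form an orthant in $n-1$ score differences. This class has VC dimension $n-1$ in general. Estimating a probability of order $1/n$ to a fixed relative accuracy, uniformly over the class, takes at least of order $n^2$ samples in the worst case.

Theorem 7 uses the fact that the offsets are balanced, and avoids uniformity over all offsets. For fixed $k$, it reduces the requirement per item from order $n$ to order $\log n$. Theorem 11 shows that no offset rule can reduce it further.

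## 4 Beyond uniform and exact balancing

We now give three extensions of the above results.

### 4.1 Weighted mean shift

Suzuki *et al.* [3] propose moving the origin to a weighted mean of the items, with heuristically chosen weights. For kernel similarities, balanced centering provides weights with a guarantee.

Let $s_j(q)=\langle q,x_j\rangle$ in a feature space, and let $G$ be the Gram matrix of the items. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $G_c=\Pi G\Pi$. The eigenvalues of these two matrices, in nonincreasing order, interlace [24, Theorem 3]:
$$
\lambda_{i+1}(G)\le\lambda_i(G_c)\le\lambda_i(G).
$$

**Corollary 12.** *Suppose that $G$ is nonsingular, as it is for distinct items and a strictly positive definite kernel. Let $\hat b$ be balanced, and define*
$$
\omega=\tfrac1n\mathbf 1+G_c^{+}\big(\hat b-\tfrac1nG\mathbf 1\big),\qquad o=\sum_j\omega_jx_j,
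$$
*where $G_c^+$ is the pseudo-inverse. The weights sum to one, and retrieval with $\langle q-o,x_j-o\rangle$ coincides with retrieval with the offsets $\hat b$. In particular, Theorems 4 and 7 apply to it.*

*Proof.* Interlacing gives $\lambda_{n-1}(G_c)\ge\lambda_n(G)>0$. Hence $G_cG_c^+=\Pi$ and $\Pi G_c^+=G_c^+$. It follows that $\mathbf 1^\top\omega=1$ and $\Pi G\omega=\Pi\hat b$, so $G\omega-\hat b$ is constant. Finally, $\langle q-o,x_j-o\rangle$ equals $s_j(q)-(G\omega)_j$ plus a term independent of $j$. ∎

The weights may be negative. Some rank condition is needed: for distinct collinear items and $k=1$, only the two extreme items can be unique winners, wherever the origin is.

### 4.2 Unequal popularity

Uniform shares are not always the goal. Theorems 4 and 7 allow any prescribed popularity through the loads. The bound (8) for item $j$ involves only its own load $c_j$, so rare items do not weaken the guarantee for frequent ones.

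### 4.3 Inexact balancing

Iterative solvers satisfy (3) only approximately. Suppose that the computed offsets have bank responses with total at least $c_i$ on every item $i$, where $c$ is deterministic and $\sum_ic_i=km-\Delta$. The proof of Theorem 7 is unchanged, except that the items other than $j$ now receive at least $km-\Delta-c_j$. Thus
$$
\mathbb E\,\mu_j(\hat b)^p\le\Big(\frac{c_j+\Delta+kp}{m+p}\Big)^p .
$$

## 5 Numerical illustration

Since the law in Theorem 4 is the same for all data, its consequences can be computed directly. Table 1 gives the limits of Corollary 5.

| Bank size | Largest share $\times\,n$ | Smallest share $\times\,n$ |
|---|---|---|
| $n\log n$ | 3.15 | 0.16 |
| $10\,n\log n$ | 1.52 | 0.62 |
| $100\,n\log n$ | 1.15 | 0.87 |

*Table 1: Limiting extreme shares under balanced centering, for one neighbor.*

Even a bank smaller than the database has a strong effect. For $m=n-1$, the shares are distributed as uniform spacings, so $\mathbb EH=1+\frac12+\cdots+\frac1n$. With a million items, this is about $14.4$. On the instance of Proposition 1, the conventional rules have a hub factor close to $500{,}000$, even with an unlimited bank.

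## 6 Final remarks

We have shown that centering removes hubs on unseen queries when the offsets are fitted jointly. For a fixed number of neighbors, the necessary and sufficient bank size is $m\gg n\log n$. For one neighbor, the remaining hubness has an explicit law, and no offset rule has a smaller worst-case risk.

Three limitations remain. First, Theorem 7 controls each share only from above, and we have not determined the best dependence on $k$ when $k$ grows. Second, the guarantees require the same temperature for fitting and for retrieval, so hard retrieval should use $\tau=0$. Third, the bank must have the same law as the future queries.
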